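# VC Dimension Bounds for Set-to-Set Matching with Optimal Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learned models compare two sets of $n$ items by solving an assignment problem between them. For a model with $p$ parameters, the standard VC dimension bound is $O(pn\log n)$. Whether linear growth in $n$ is necessary has been open, because even with one parameter the best bound on the number of breakpoints of the optimal cost was $2^{O(n)}$. We prove that it is not necessary: the dimension is $\tilde O(p\sqrt n)$, and the number of breakpoints is $2^{\tilde O(\sqrt n)}$. For Wasserstein balls of $n$-point sets in $\mathbb R^d$, $d\ge7$, we show that the VC dimension is $\tilde\Theta(dn^2)$ with arbitrary masses, but only $\tilde O(dn^{3/2})$ with equal masses.

## 1 Introduction

Optimal assignment and optimal transport are widely used to compare sets of words, image regions and detected objects [3,15,19,21]. The VC dimension is well studied for other distances between sets and sequences, such as the Hausdorff and Fréchet distances [2,6]. For assignments, however, the available arguments count all $n!$ permutations and lose a factor $n\log n$ [7,9]. The obstacle is an old question: if the costs depend linearly on one parameter, how many breakpoints can the optimal cost have? Hrubeš and Yehudayoff [12] pose it as the problem of the shadow complexity of the Birkhoff polytope. The best bounds that we know of are $2^{\Omega(\log^2n)}$ and $2^{O(n)}$ [4,12,17].

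We prove a subexponential upper bound for this problem, and a sublinear bound on the dimension of assignment models with any number of parameters. No margin, norm or bit-length assumption is needed. The main step shows that comparing short exchanges of partners determines an exactly optimal matching on almost all items. We also show that the standard bound is tight up to a logarithm when the items carry arbitrary masses. For equal masses we do not determine the exact order: our lower bound is $\Omega(p\log^2n)$.

## 2 Preliminaries

Let $n\ge4$ and $[n]=\{1,\dots,n\}$. We write $\log$ for the logarithm to base two, and put
$$\kappa(n)=\sqrt{n\log\log n}\,\log n .$$

**Definition 1 (Assignment model).** An assignment model with $p$ parameters and degree $\Delta\ge1$ gives every input $z$ a matrix $w(\theta,z)\in\mathbb R^{n\times n}$ whose entries are polynomials of degree at most $\Delta$ in $\theta\in\mathbb R^p$. Its score is
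$$f_\theta(z)=\min_{\pi}\sum_{i=1}^n w_{i\pi(i)}(\theta,z),$$
where $\pi$ ranges over permutations of $[n]$. Its prediction $\pi_\theta(z)$ is the lexicographically first minimizer.

Typically $z$ is a pair of sets and $w_{ij}$ is a learned cost between two items. Sets of different sizes can be padded with dummy items.

**Definition 2 (Pseudo-dimension).** The pseudo-dimension of real functions $\{g_\theta\}$ is the VC dimension of the functions $(z,\xi)\mapsto\mathbf 1[g_\theta(z)\le\xi]$.

We regard a matrix $w$ as edge weights on the complete bipartite graph with rows $a_1,\dots,a_n$ and columns $b_1,\dots,b_n$.

**Definition 3 (Extreme matching).** A matching, not necessarily perfect, is $w$-extreme if no matching that covers the same vertices has smaller weight.

**Definition 4 (Walk form).** A walk $\gamma$ defines a linear form $\gamma(w)$, in which each step $a_i\to b_j$ contributes $w_{ij}$ and each step $b_j\to a_i$ contributes $-w_{ij}$.

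Reversing a walk negates its form. The form of a closed walk compares a list of pairs with the list obtained by shifting partners cyclically. It is unchanged if $w_{ij}$ is replaced by $w_{ij}-u_i-v_j$.

### 2.1 Sign queries in rounds

**Definition 5 (Sign procedure).** A sign procedure of degree $\Delta$ and widths $q_1,\dots,q_r\ge1$ examines an unknown real vector in $r$ rounds. In round $s$ it chooses at most $q_s$ polynomials of degree at most $\Delta$, depending on the earlier answers, and learns their signs in $\{-,0,+\}$. Its output is an arbitrary function of the answers.

These procedures serve only for counting, so they need not be efficient. We use Warren's theorem in the following form [9]: $N\ge p$ polynomials of degree at most $\Delta$ on $\mathbb R^p$ have at most $(8e\Delta N/p)^p$ sign vectors. The next lemma is the usual layer-by-layer argument [1,9].

**Lemma 1.** *Let $\{g_\theta\}$ be binary functions indexed by a subset of $\mathbb R^p$. Suppose that, for every $z$, a sign procedure in $\theta$ of degree $\Delta$ and widths $q_1,\dots,q_r$ computes $g_\theta(z)$. Then the VC dimension is at most*
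$$2p\Big(\sum_{s=1}^r\log q_s+r\log(16e\Delta r)\Big).$$

*Proof.* Suppose that $m\ge p$ inputs are shattered, and run their procedures together. Given all earlier answers, round $s$ involves at most $mq_s$ fixed polynomials. Hence
$$2^m\le\prod_{s=1}^r(8e\Delta mq_s/p)^p .$$
With $x=m/p$, this gives $x\le\sum_s\log q_s+r\log(8e\Delta x)$. The claim follows from $\log x\le\log(2r)+x/(2r)$. ∎

## 3 Upper bound for optimal assignment

Throughout this section, $\lambda=\ln\log n$ and $R\ge\lambda$ is an integer. We first apply Seymour's ball-growing argument [18] to a nested sequence of graphs. The loss does not depend on the length of the sequence.

**Lemma 2.** *Let $G_1\supseteq\dots\supseteq G_T$ be undirected graphs on $[n]$. There is a set $D\subseteq[n]$ with*
$$|D|\le\frac{2\lambda n\ln n}{R}$$
*such that, for every $t$, any two vertices in the same component of $G_t-D$ are at distance at most $2R$ in $G_t$.*

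*Proof.* Start with $D=\emptyset$ and process $t=1,\dots,T$ in order. While $G_t-D$ has a component $C$ of diameter greater than $2R$, perform the following step.

There are two disjoint balls of radius $R$ in $C$, so one has at most $|C|/2$ vertices. Let $B_0\subset\dots\subset B_R$ be the balls in $C$ around its centre, and put $g_j=\ln(|C|/|B_j|)$. Then $\ln n\ge g_0\ge\dots\ge g_R\ge\ln2$. Thus some $j<R$ satisfies
$$g_j/g_{j+1}\le e^{\lambda/R}\le1+2\lambda/R .$$
Add the nonempty layer $B_{j+1}\setminus B_j$ to $D$. Its size is
$$|B_{j+1}|\big(1-e^{-(g_j-g_{j+1})}\big)\le\frac{2\lambda}{R}\,|B_{j+1}|\,g_{j+1}. \tag{1}$$

Let $\Phi=\sum_C|C|\ln|C|$, summed over the current components. Initially $\Phi\le n\ln n$. It is always nonnegative, and passing from $G_t$ to $G_{t+1}$ does not increase it. After the step above, every piece of $C$ lies in $B_j$ or in $C\setminus B_{j+1}$. These pieces contribute at most
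$$|B_{j+1}|\ln|B_{j+1}|+(|C|-|B_{j+1}|)\ln|C| ,$$
so $\Phi$ falls by at least $|B_{j+1}|g_{j+1}$. Summing (1) over all steps bounds $|D|$.

At the end of stage $t$, all components of $G_t-D$ have diameter at most $2R$. Each component of $G_t-D$ for the final $D$ is contained in one of them. ∎

Put $h=4R+1$ and $K=nh$. Let $\Gamma$ be the set of forms of closed walks that start at a row and have length at most $2h$. Define
$$\mathcal Q=\{K\gamma-j\gamma':\ \gamma,\gamma'\in\Gamma,\ j\in\mathbb Z,\ |j|\le K\}.$$
Since $|\Gamma|\le2n^{2h}$, we have $\log|\mathcal Q|=O(R\log n)$.

The next lemma is the main step. The general principle that coarse relative information can determine exact signs appears in Frank and Tardos [8] and in Kane, Lovett and Moran [13]. Here all queries are made in a single round.

**Lemma 3.** *For every $w\in\mathbb R^{n\times n}$ there is a matching $M$ with at least $n-2\lambda n\ln n/R$ edges that has the following property. If every form in $\mathcal Q$ has the same sign at $w'$ as at $w$, then $M$ is $w'$-extreme.*

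*Proof.* Relabel the columns so that the identity is an optimal assignment for $w$. By assignment duality [14], there are $u_i,v_j$ such that
$$c_{ij}=w_{ij}-u_i-v_j\ge0,\qquad c_{ii}=0 .$$
For $\tau\ge0$, let $G_\tau$ be the graph on $[n]$ that joins $i\ne j$ when $\min(c_{ij},c_{ji})\le\tau$. These graphs are nested, and finitely many are distinct. Take $D$ from Lemma 2 and let $M=\{a_ib_i:i\notin D\}$.

Fix $w'$ as in the statement. Any other matching on the vertices of $M$ is a permutation of $[n]\setminus D$, which decomposes into cycles. It therefore suffices to prove $Z(w')\ge0$ for each closed walk
$$Z=(a_{i_1},b_{i_2},a_{i_2},\dots,b_{i_k},a_{i_k},b_{i_1},a_{i_1})$$
with distinct $i_1,\dots,i_k\notin D$ and $k\ge2$. We read the subscripts modulo $k$.

*Decomposition into short walks.* Set
$$\tau=Z(w)=Z(c)=\sum_{l=1}^kc_{i_li_{l+1}} .$$
Every summand lies in $[0,\tau]$. Hence all $i_l$ lie in one component of $G_\tau-D$, and they are within distance $2R$ of $i_1$ in $G_\tau$.

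Call an edge $a_ib_j$ *light* if $c_{ij}\le\tau$. An edge $\{i,j\}$ of $G_\tau$ gives a light walk of length two from $a_i$ to $a_j$. It passes through $b_j$ if $c_{ij}\le\tau$, and through $b_i$ otherwise. Thus there is a light walk $P_l$ from $a_{i_1}$ to $a_{i_l}$ of length at most $4R$.

Let $\gamma_l$ follow $P_l$, then $a_{i_l}\to b_{i_{l+1}}\to a_{i_{l+1}}$, and then the reverse of $P_{l+1}$. This is a light closed walk of length at most $2h$, so $\gamma_l\in\Gamma$. The connecting walks cancel in the sum, which gives the identity of linear forms
$$Z=\gamma_1+\dots+\gamma_k. \tag{2}$$
Each $\gamma_l(c)$ adds at most $h$ numbers in $[0,\tau]$ and subtracts at most $h$ such numbers. Hence
$$|\gamma_l(w)|=|\gamma_l(c)|\le h\,Z(w). \tag{3}$$

*Transfer to $w'$.* The forms in $\mathcal Q$ with $j=0$ show that each $\gamma\in\Gamma$ has the same sign at $w$ and $w'$. If all $\gamma_l(w)$ vanish, then $Z(w')=0$ by (2).

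Otherwise, choose $\gamma_0\in\{\pm\gamma_1,\dots,\pm\gamma_k\}\subseteq\Gamma$ with $\gamma_0(w)=\max_l|\gamma_l(w)|>0$. Then $\gamma_0(w')>0$. For each $l$ there is an integer $-K\le j<K$ with
$$\frac jK\le\frac{\gamma_l(w)}{\gamma_0(w)}\le\frac{j+1}K .$$
Both inequalities are decided by signs of forms in $\mathcal Q$, so they also hold at $w'$. By (2) and (3),
$$\frac{Z(w')}{\gamma_0(w')}\ \ge\ \frac{Z(w)}{\gamma_0(w)}-\frac kK\ \ge\ \frac1h-\frac nK\ =\ 0. \qquad∎$$

We add the missing edges one at a time by shortest augmenting paths. The doubling below is the device behind Gusfield's bound for parametric shortest paths [10].

**Lemma 4.** *Suppose that a known matching $M$ with $|M|<n$ is $w$-extreme. Then $\lceil\log n\rceil$ rounds, each with at most $n^4$ linear sign queries, find a $w$-extreme matching with $|M|+1$ edges.*

*Proof.* Relabel so that $M=\{a_ib_i:i\in I\}$, and choose an uncovered row $a_0$ and an uncovered column $b_\infty$. For $i\in I\cup\{0\}$, create an arc $i\to j$ of length $w_{ij}-w_{jj}$ for every $j\in I$, and an arc $i\to\infty$ of length $w_{i\infty}$. No directed cycle is negative, because $M$ is extreme.

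A perfect matching on the enlarged vertex set corresponds to a path from $0$ to $\infty$ together with disjoint cycles covering the rest of $I$. Its weight is the weight of $M$ plus the total length of these arcs. Hence a shortest path, completed by zero-length loops, gives an extreme matching.

For each $i\in I\cup\{0\}$ and $j\in I\cup\{\infty\}$, maintain a known walk that is shortest among those with at most $2^s$ arcs. For $s=0$, take the direct arc. To pass to $s+1$, compare the current walk with the concatenations through every midpoint in $I$. There are at most $n^2$ pairs $(i,j)$ with at most $n$ candidates each, so $n^4$ comparisons suffice.

After $\lceil\log n\rceil$ rounds we know a shortest walk from $0$ to $\infty$. Erasing its cycles gives a shortest path. ∎

We now balance the two stages, as Hopcroft and Karp [11] balance short and long augmenting paths.

**Theorem 1 (Query bound for optimal assignment).** *There is a sign procedure of degree one that outputs an optimal assignment for every $w\in\mathbb R^{n\times n}$ and satisfies*
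$$r=O(\kappa(n)),\qquad\sum_{s=1}^r\log q_s=O(\kappa(n)\log n).$$

*Proof.* Take $R=\lceil\sqrt{\lambda n}\,\ln n\rceil$. For every attainable sign vector of $\mathcal Q$, fix in advance one matrix that attains it, together with its matching from Lemma 3.

The first round queries $\mathcal Q$, so $\log q_1=O(\kappa(n)\log n)$. The matching attached to the answer is extreme for the unknown matrix, and it lacks at most $2\sqrt{\lambda n}$ edges. Applying Lemma 4 until the matching is perfect takes at most $2\sqrt{\lambda n}\lceil\log n\rceil$ further rounds of width $n^4$. A perfect extreme matching is an optimal assignment. ∎

**Theorem 2 (Dimension bound for assignment models).** *For every assignment model with $p$ parameters and degree $\Delta$, the scores $\{f_\theta\}$ have pseudo-dimension*
$$O\big(p\,\kappa(n)\log(n\Delta)\big).$$
*The same bound holds for $\{z\mapsto\ell(z,\pi_\theta(z))\}$, where $\ell$ is any real-valued loss.*

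*Proof.* Run Theorem 1 on $w(\theta,z)$. Each query is a polynomial in $\theta$ of degree at most $\Delta$. Once an optimal assignment is known, one more query decides whether $f_\theta(z)\le\xi$. Lemma 1 gives the first claim.

For the second claim, fix a finite shattered set and finitely many parameters that witness the shattering. Add $\eta\,j\,(n+1)^{-i}$ to every entry $w_{ij}$. For sufficiently small $\eta>0$, the permutation $\pi_\theta(z)$ is the unique optimum of the perturbed matrix at all these inputs and parameters. Thus the losses of the outputs of Theorem 1 on the perturbed model shatter the same set, and Lemma 1 applies to them. ∎

**Theorem 3 (Breakpoint bound for optimal assignment).** *For all real $n\times n$ matrices $A$ and $B$, the optimal assignment cost of $A+tB$ has at most*
$$2^{O(\sqrt{n\log\log n}\,\log^2n)}$$
*linear pieces as a function of $t$. The same bound holds for the number of vertices of any planar projection of the Birkhoff polytope, that is, the convex hull of the permutation matrices.*

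*Proof.* Run Theorem 1 on $A+tB$. The values of $t$ with given earlier answers form an interval, which round $s$ divides into at most $2q_s+1$ intervals and points. One assignment is optimal throughout each final part, and there are at most $3^r\prod_sq_s$ parts.

For the projection $X\mapsto(\langle B,X\rangle,\langle A,X\rangle)$, every vertex gives a linear piece for $A+tB$ or for $-A+tB$. Within each of these two families, distinct vertices give distinct pieces. ∎

*Remark 1.* For $[0,1]$-valued functions of pseudo-dimension $P$, a sample of size $O((P+\log(1/\delta))/\epsilon^2)$ estimates all expectations within $\epsilon$ with probability at least $1-\delta$, under the usual measurability conditions [16]. Hence, at constant degree and confidence, empirical risk minimization learns an assignment predictor from $\tilde O(p\sqrt n/\epsilon^2)$ examples under any loss in $[0,1]$.

*Remark 2.* Suppose that each $w_{ij}$ is computed from two items by a shared ReLU network with $p$ weights, at most $p$ units and $L$ layers. As in [1], $L$ preliminary rounds of width $n^2p$ and degree $L$ reveal all activation signs. The entries are then known polynomials of degree at most $L$. The proof of Theorem 2 gives the bound $O(p(L+\kappa(n))\log(np))$.

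## 4 Lower bound for optimal assignment

In this section we show that the dimension can grow faster than $p\log n$. We use Carstensen's theorem [4,17]: there are acyclic digraphs on at most $v$ vertices, with arc lengths affine in $t$, whose source-to-sink distance has $v^{\Omega(\log v)}$ linear pieces.

**Theorem 4 (Lower bound for assignment models).** *For $p\ge2$ and all large $n$, some assignment model of degree one has scores of pseudo-dimension $\Omega(p\log^2n)$.*

*Proof.* Take such a digraph $(V,E)$ with $|V|\le n/2$ and $N=n^{\Omega(\log n)}$ pieces. Choose a point $t_i$ inside each piece. After a small generic perturbation of the lengths, there is a unique shortest path $P_i$ at each $t_i$, and these paths are distinct. Let $\sigma_i$ be the length of $P_i$ at $t_i$.

Put $k=\lceil\frac12\log N\rceil-1$, and choose independent uniformly random sets $E_1,\dots,E_k\subseteq E$. The $N$ vectors $(|P_i\cap E_j|\bmod2)_{j\le k}$ are uniform and pairwise independent. By Chebyshev's inequality, a given vector of $\{0,1\}^k$ is missed with probability at most $2^k/N$. Since $4^k<N$, we can fix the sets so that every vector occurs.

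For each $j$, form a digraph on $V\times\{0,1\}$ by lifting each arc with its length, and letting arcs of $E_j$ flip the second coordinate. Give the source and sink second coordinate $0$. Source-to-sink paths then correspond to the original paths that meet $E_j$ an even number of times. Pad with isolated vertices to reach $n+1$ vertices.

Define input $j$ with one row for each vertex except the sink, and one column for each vertex except the source. The entry $(u,v)$ is $0$ if $u=v$, the arc length if $u\to v$ is an arc, and a large constant otherwise. Subtract a second parameter $\sigma$ from the source row.

The digraph is acyclic, so assignments that avoid the large entries correspond exactly to source-to-sink paths. At $(t,\sigma)=(t_i,\sigma_i)$, the score of input $j$ is therefore nonpositive exactly when $|P_i\cap E_j|$ is even. Thus $k$ inputs are shattered with two parameters. Repeating this on $\lfloor p/2\rfloor$ disjoint pairs of parameters proves the claim. ∎

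## 5 VC bound for Wasserstein balls

In this section we compare equal and arbitrary masses. For probability measures $\mu=\sum_i\alpha_i\delta_{x_i}$ and $\nu=\sum_j\beta_j\delta_{y_j}$ on $\mathbb R^d$, let
$$W_2^2(\mu,\nu)=\min_X\sum_{i,j}X_{ij}\|x_i-y_j\|^2 ,$$
where the plan $X\ge0$ has row sums $\alpha_i$ and column sums $\beta_j$. A ball is a set $\{\mu:W_2(\mu,\nu)\le\rho\}$.

For the lower bound we use a network of Zadeh [20], in the recursive form of Disser and Skutella [5]. The network $\mathcal N_0$ is one arc $u_0\to v_0$ of capacity $1$ and cost $0$. The network $\mathcal N_i$ adds four arcs of capacity $H=2^{i-1}$ to $\mathcal N_{i-1}$:

- $u_i\to u_{i-1}$ and $v_{i-1}\to v_i$, of cost $0$;
- $u_i\to v_{i-1}$ and $u_{i-1}\to v_i$, of cost $H-\frac12$.

Let $F_i(\phi)$ be the minimum cost of sending $\phi\in[0,2^i]$ units from $u_i$ to $v_i$ in $\mathcal N_i$.

**Lemma 5.** *The function $F_i$ has slope $a$ on $[a,a+1]$ for each integer $0\le a<2^i$. For $i\ge1$, every optimal flow of value $\phi$ sends $\min(\phi,2^i-\phi)$ units through $\mathcal N_{i-1}$.*

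*Proof.* We use induction, the case $i=0$ being clear. Suppose that $\phi'$ units pass through $\mathcal N_{i-1}$. The two costly arcs carry $\phi-\phi'$ in total, and the capacities of the two free arcs limit each of them to $H-\phi'$. Thus $\phi'$ is feasible exactly when $0\le\phi'\le\min(\phi,2H-\phi)$.

The best cost for this $\phi'$ is $F_{i-1}(\phi')+(H-\frac12)(\phi-\phi')$. It decreases strictly in $\phi'$, since the slopes of $F_{i-1}$ are at most $H-1$. This proves the second claim. It follows that $F_i=F_{i-1}$ on $[0,H]$, and that the slope on $[a,a+1]$ for $a\ge H$ is $-(2H-a-1)+(2H-1)=a$. ∎

**Theorem 5 (VC bound for Wasserstein balls).**

1. *If inputs and centres are uniform measures on $n$ points of $\mathbb R^d$, the balls have VC dimension $O(d\,n^{3/2}\log^2n\sqrt{\log\log n})$.*
2. *If inputs and centres have at most $n$ atoms with arbitrary masses, the VC dimension is $O(dn^2\log n)$. For $d\ge7$ and $n\ge20$, it is $\Omega(dn^2)$.*

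*Proof.* For the first claim, apply Theorem 2 to $w_{ij}=\|x_i-y_j\|^2-\rho^2$, which has $dn+1$ parameters and degree two.

With arbitrary masses, a ball has $O(dn)$ parameters. Some optimal plan is the basic solution associated with one of the $n^{2n-2}$ spanning trees of $K_{n,n}$. For a fixed tree and input, its $2n-1$ entries are affine in the masses of the centre, and its cost has degree at most three. Membership is therefore decided by one round of $2n\cdot n^{2n-2}$ sign queries. Lemma 1 gives the upper bound.

For the lower bound, put $k=\lfloor n/10\rfloor$ and $d'=\lfloor(d-5)/2\rfloor$. We shatter $kd'(k-1)$ inputs indexed by $(j,l,i)$, where $j\in[k]$, $l\in[d']$ and $2\le i\le k$.

*Storing $k-1$ bits in two parameters.* Given bits $\chi_2,\dots,\chi_k$, let $\phi_1=1$ and
$$\phi_i=\begin{cases}\phi_{i-1}&(\chi_i=1),\\ 2^i-\phi_{i-1}&(\chi_i=0).\end{cases}$$
Then $0<\phi_i<2^i$. Moreover, $\phi_i<2^{i-1}$ when $\chi_i=1$, and $\phi_i>2^{i-1}$ when $\chi_i=0$. Set
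$$t=\phi_k-\tfrac12,\qquad\sigma=F_k(\phi_k)-t\phi_k .$$

Close $\mathcal N_k$ by a return path from $v_k$ to $u_k$ of capacity $2^k$ and cost $-t$. By Lemma 5, the minimum circulation cost is $\sigma$, and every optimal circulation sends $\phi_i$ units through $\mathcal N_i$.

Let $C_i(t)$ be the minimum cost after adding $\eta$ to the costs of the two arcs of $\mathcal N_i$ that leave $u_i$. There are finitely many extreme circulations and finitely many bit strings. Hence one sufficiently small $\eta>0$ gives $C_i(t)=\sigma+\eta\phi_i$ in all cases, and
$$C_i(t)-\sigma-\eta2^{i-1}\le0\iff\chi_i=1. \tag{4}$$
Given a desired labeling of all inputs, define $(t_{jl},\sigma_{jl})$ in this way from the labels of $(j,l,2),\dots,(j,l,k)$.

*From circulations to plans.* Add nodes $o_1,\dots,o_k$. For input $(j,l,i)$, use $\mathcal N_k$ with the perturbation at level $i$ and the return path $v_k\to o_j\to u_k$. Add a loop of cost $0$ at every other $o_{j'}$. All new arcs have capacity $2^k$.

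The input has one atom for each of these $5k+2\le n$ arcs, with mass equal to its capacity. The centre has one atom for each of the $3k+2$ nodes, with mass equal to its total outgoing capacity. The masses of the centre do not depend on $(j,l,i)$. Both sides have the same total mass $S$, by which we divide at the end.

Consider a plan that sends $\psi_e$ from each arc $e$ to its head and the remaining mass to its tail. It has the correct node masses exactly when $\psi$ is a circulation.

*Embedding in $\mathbb R^d$.* Number the nodes $1,\dots,3k+2$, and place node $a$ at
$$y_a=(a,a^2,a^3,a^4,0,\vartheta_a).$$
Here $\vartheta_{o_j}$ lists the pairs $(t_{jl},\sigma_{jl})_{l\le d'}$, padded with zero, and $\vartheta_a=0$ at all other nodes.

For an arc $e$ from $a'$ to $a''$, let $c_e$ be its cost, taken as zero on the return path. Define
$$P_e(a)=B(a-a')^2(a-a'')^2+c_e\,\frac{a-a'}{a''-a'} ,$$
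where $B$ is a large constant and the second term is omitted for loops. Choose the first four coordinates of the atom $x_e$ so that they contribute $P_e(a)-P_e(0)$ to $-2\langle x_e,y_a\rangle$.

The last $d-5$ coordinates of $x_e$ are zero, except on the two return arcs. For the arc entering $o_j$, choose them to contribute $-t_{jl}-2^{-k}\sigma_{jl}$ at $a=o_j$. For the arc leaving $o_j$, choose them to contribute $-2^{-k}\sigma_{jl}$. These coordinates are constants, so the inputs do not depend on the labeling.

Before normalization all masses are integers, so the extreme plans are integral. Only finitely many centres occur. Hence, for large $B$, optimal plans send each arc only to its endpoints. The node $o_j$ then receives its mass $2^k$ from the two return arcs, and
$$S\,W_2^2(\mu,\nu)=C_i(t_{jl})-\sigma_{jl}+A(\mu)+A'(\nu).$$
Here $A(\mu)$ is the mass-weighted sum of $\|x_e\|^2-P_e(0)$, and $A'(\nu)\ge0$ is the mass-weighted sum of $\|y_a\|^2$.

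The fifth coordinates of the $x_e$ can increase $A(\mu)$ by any amount without changing the other terms. We can therefore arrange $A(\mu)=A_0-\eta2^{i-1}$ for one large $A_0$ common to all inputs. Choose the radius by $S\rho^2=A_0+A'(\nu)$. By (4), the ball realizes the desired labeling. ∎

*Remark 3.* For large $n$, the two parts of Theorem 5 differ by a factor $\tilde\Omega(\sqrt n)$. Thus Theorem 2 cannot be extended to transport with arbitrary masses. Our proof uses unit masses when it repairs each deleted pair with a single augmenting path.

## 6 Conclusion and Discussion

We showed that the dimension of assignment models grows sublinearly in the size of the sets, and that the Birkhoff polytope has subexponential shadows. We also determined the VC dimension of Wasserstein balls with arbitrary masses up to a logarithmic factor, for $d\ge7$. The following questions remain open:

- The exact order for assignments. The worst-case pseudo-dimension lies between $\Omega(p\log^2n)$ and $\tilde O(p\sqrt n)$. Lemma 3 matches half of the items with quasipolynomially many queries, so the difficulty lies in the last few items.
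- Euclidean costs without squares. For the Euclidean $W_1$ distance, the queries become sums of square roots, and Lemma 1 does not apply directly.
- Other structured predictors. It would be useful to have an analogue of Lemma 3 for non-bipartite matching and for matroid intersection.
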